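# LOW RISK HIERARCHICAL FITS TO INCOMPLETE LAYOUTS WITH MANY NOMINAL FACTORS

Claude

*Autonomous unpublished manuscript*

Key words: submodel selection, hierarchical ANOVA, bracketing, minimax regret.

**Abstract:** A layout with $k$ nominal factors has a doubly exponential number of hierarchical ANOVA submodels. We ask how many observed cells guarantee that the fit with smallest estimated risk does as well as the best of them. Under the saturated Gaussian model with known variance, the answer as $k\to\infty$ is $2^{k-o(k)}$. That many cells suffice for all numbers of levels and all patterns of empty or replicated cells. With exponentially fewer, there are layouts on which no estimator succeeds. When $q\le 2^k$ cells are observed, the excess normalized quadratic risk of the selected fit is at most a constant times $\sigma^2\{k^{-1}\log(k2^k/q)\}^{1/2}$, uniformly in the means. For $q\le 2^k/\sqrt k$, this order is minimax in the worst case over layouts with at least $q$ cells. Estimating the variance adds a multiple of its mean absolute error to the upper bound.

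## 1 Introduction

Empty cells destroy the orthogonality of the ANOVA decomposition. In an incomplete layout, interactions can be partly or wholly aliased, and the projections onto different submodels need not commute. Beran (2004) proposed choosing among the least squares fits to such submodels by estimated risk, in the manner of Mallows (1973). He proved that the chosen fit attains the smallest candidate risk asymptotically if there are $o(q^{1/2})$ candidates, where $q$ is the number of observed cells. For nominal factors, the natural candidates are the *hierarchical* submodels, in which each interaction is accompanied by all of its marginal terms. How incomplete can a layout be before a search through all of them overfits?

With $k$ factors, the logarithm of the number of hierarchical submodels has order $2^k/\sqrt k$ (Kleitman (1969)). Beran's theorem therefore needs $q$ to be doubly exponential in $k$. Exponential inequalities make the cost of selection depend only on the logarithm of the number of candidates; see Birgé and Massart (2007), Bellec (2018) and Bellec and Zhang (2021). Such bounds give vanishing excess risk when $q\gg 2^k/\sqrt k$. Counting also underlies the work of Abramovich and Grinshtein (2013) on regression under structural constraints, and that of Cohen, Migliorati and Nobile (2017) on downward closed polynomial spaces with random design. Kneip (1994) and Beran and Dümbgen (1998) avoid counting, but their candidates are diagonal in a common basis.

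We settle the range $q\le 2^k/\sqrt k$, in which these counting bounds do not tend to zero. In that range, for Gaussian errors with known variance, the worst-case minimax excess risk has order $\sigma^2\{k^{-1}\log(k2^k/q)\}^{1/2}$, and selection by estimated risk attains it. Thus the counting requirement can be relaxed by any factor $2^{o(k)}$, but not by an exponential factor. The numbers of levels do not enter. The main step is a dimension inequality, valid on every layout: interactions that separately add few degrees of freedom to a subspace cannot jointly add more than a controlled fraction of $q$.

Several ideas come from combinatorics. For a complete two-level layout, the dimension inequality is akin to Sperner's theorem and to bounds on the width of a downset (see Duffus, Howard and Leader (2019)). Its proof averages over a random chain, as in Lubell (1966). The form of the rate was suggested by Kane's (2014) bound on the average sensitivity of a union of unate functions. The greedy construction in Section 2.2 follows the container method of Kleitman and Winston (1982), which Balogh, Treglown and Wagner (2016) applied to antichains. Those works concern families of sets. Here they are replaced by subspaces with arbitrary linear dependences.

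## 2 Hierarchical fits to the saturated model

Let $k\ge2$, write $[k]=\{1,\dots,k\}$, and let factor $j$ have $p_j$ levels. The observed cells form an arbitrary nonempty subset $\mathcal I_0$ of the full grid, with cardinality $q$. Each observed cell holds one or more of the $n$ observations. With $C$ the $n\times q$ data-incidence matrix, the *saturated model* is

$$y\sim N(\eta,\sigma^2I_n),\qquad \eta=Cm,\quad m\in R^{\mathcal I_0}.\tag{1}$$

A *term* is a subset $S$ of $[k]$. Let $V_S$ be the space of functions on $\mathcal I_0$ that depend on the cell $i$ only through $i_S=(i_j:j\in S)$. For a family $\mathcal A$ of terms, put

$$V(\mathcal A)=\sum_{S\in\mathcal A}V_S,\qquad r(\mathcal A)=\dim V(\mathcal A).$$

Call $\mathcal A$ *hierarchical* if it is nonempty and closed under taking subsets. Let $\mathcal H$ be the class of all hierarchical families. For $\mathcal A\in\mathcal H$, the space $V(\mathcal A)$ is the restriction to $\mathcal I_0$ of the ANOVA submodel with terms $\mathcal A$.

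The least squares fit to this submodel is $\hat\eta(\mathcal A)=M(\mathcal A)y$, where $M(\mathcal A)$ is the orthogonal projection onto $CV(\mathcal A)$. It has rank $r(\mathcal A)$. The family of all terms gives the projection $M$ onto the range of $C$ and the saturated fit $\hat\eta=My$.

All rates are expressed through

$$\lambda=\log k+\max\{0,\log(2^k/q)\},\qquad \delta=(\lambda/k)^{1/2}.\tag{2}$$

We will use the elementary bounds

$$\lambda\ge\log k,\qquad 2^ke^{-\lambda}\le q/k,\qquad \delta\le2,\qquad \delta^2q\ge\log2.\tag{3}$$

For the last, consider $q\ge k$ and $q<k$ separately. The letter $K$ denotes an absolute constant that may change from line to line.

### 2.1 Terms that add few degrees of freedom

**Theorem 1** *For any layout and any subspace $U$ of $R^{\mathcal I_0}$, let*

$$\mathcal C=\{S\subset[k]:\ \dim(U+V_S)\le\dim U+k/4\}.$$

*Then $\dim(U+V(\mathcal C))\le\dim U+50\,\delta q$.*

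The family $\mathcal C$ can have exponentially more than $q$ members, and $U$ need not be a submodel. The proof splits the layout along randomly chosen factors, one factor at a time. A term of order near $k/2$ contains the first $t$ factors with probability about $2^{-t}$. When it does, it shows up in about $2^t$ of the pieces. These two effects cancel for roughly $1/\delta$ steps. Each of those steps uses up about as many dimensions as $\mathcal C$ adds to $U$, and only $q$ dimensions are available.

We begin with a lemma on slicing. A *table on $S$* is a real function on $\prod_{j\in S}\{1,\dots,p_j\}$. It is *pure* if summing over any one factor gives the zero table. Fixing the factors in $T\subset S$ at a level combination $u$ gives the *$u$-slice*, a table on $S\setminus T$. Slices of pure tables are pure.

For a linear space $Y$ of tables on $S$, let $Y|u$ be the space of their $u$-slices. For $j\in S$, let $Y^j=\sum_v Y|v$, where $v$ runs over the levels of factor $j$.

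**Lemma 1** *Let $Y$ be a space of pure tables on $S$, with $|S|=s\ge2$ and $\dim Y\le k$.*

*(a) $\sum_{j\in S}\dim Y^j\ge s\,k^{-1/s}\dim Y$.*

*(b) If $T$ is a uniformly distributed subset of $S$ of size $t<s$, then*

$$\mathrm E\sum_u\dim(Y|u)\ \ge\ (1+k^{-1/(s-t)})^t\dim Y,$$

*where $u$ runs over the level combinations of $T$.*

*Proof.* We may assume $Y\ne0$. The *leading cell* of a nonzero table is the lexicographically last cell at which it does not vanish. By Gaussian elimination, the set $E$ of leading cells of members of $Y$ has $\dim Y$ elements.

Let $\pi_j$ delete coordinate $j$. If a table has leading cell $i$, then its slice at level $i_j$ of factor $j$ has leading cell $\pi_j i$. Hence $\dim Y^j\ge|\pi_jE|$. The inequality of Loomis and Whitney (1949) states that $\prod_j|\pi_jE|\ge|E|^{s-1}$. By the arithmetic-geometric mean inequality, $\sum_j|\pi_jE|\ge s|E|^{1-1/s}$. This proves (a).

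For (b), fix $j$ and consider the maps

$$Y\longrightarrow\bigoplus_v Y|v\longrightarrow Y^j .$$

The first lists the slices of a table along factor $j$ and is injective. The second adds its arguments and is surjective. Their composition is zero by purity. Therefore $\sum_v\dim(Y|v)\ge\dim Y+\dim Y^j$. By (a), the average of the right side over $j\in S$ is at least $(1+k^{-1/s})\dim Y$.

Now draw the members of $T$ one at a time, and apply this bound at each step to every space of slices obtained so far. Each such space is pure, has dimension at most $k$, and involves more than $s-t$ factors. ∎

*Proof of Theorem 1.* The claim is trivial unless $\delta<1/50$, which we assume. Then $k>2500\log k$, so $\lambda\ge1$. Note that $\mathcal C$ is closed under taking subsets.

*Step 1: margins.* Extend functions on $\mathcal I_0$ by zero, so that they are tables on $[k]$. The *margin* $\psi_S$ of a table $\psi$ is obtained by summing over the factors outside $S$. For a space $\Psi$ of tables and a family $\mathcal D$ of terms, let $\mathrm{rk}(\Psi,\mathcal D)$ be the rank of the map $\psi\mapsto(\psi_R:R\in\mathcal D)$ on $\Psi$.

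Let $\Phi$ be the orthogonal complement of $U$ in $R^{\mathcal I_0}$, for the unweighted inner product. A function $\psi$ is orthogonal to $V_S$ exactly when $\psi_S=0$. Consequently,

$$\mathrm{rk}(\Phi,\mathcal D)=\dim(U+V(\mathcal D))-\dim U.\tag{4}$$

Order the terms by declaring $R\prec S$ if $\sum_{j\in R}2^j<\sum_{j\in S}2^j$. The proper subsets of $S$ precede $S$. Moreover,

$$J\subset S\ \text{ and }\ R\prec S\setminus J\quad\Longrightarrow\quad R\cup J\prec S.\tag{5}$$

For $R\in\mathcal D$ define

$$Y(\Psi,\mathcal D,R)=\{\psi_R:\ \psi\in\Psi,\ \ \psi_{R'}=0\text{ for all }R'\in\mathcal D\text{ with }R'\prec R\}.$$

This space grows with $\Psi$ and shrinks as $\mathcal D$ grows. Setting the margins to zero one at a time shows that

$$\mathrm{rk}(\Psi,\mathcal D)=\sum_{R\in\mathcal D}\dim Y(\Psi,\mathcal D,R).\tag{6}$$

For $S\in\mathcal C$ put $Y_S=Y(\Phi,\mathcal C,S)$ and $d_S=\dim Y_S$. The tables in $Y_S$ are pure, and $d_S\le\mathrm{rk}(\Phi,\{S\})\le k/4$. By (4) and (6), we must show that $\sum_{S\in\mathcal C}d_S\le50\delta q$.

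Call $S\in\mathcal C$ *large* if $|S|>(1/2-\delta)k$. By Hoeffding's inequality and (3), at most $2^ke^{-2\lambda}\le q/k^2$ members of $\mathcal C$ are not large. Together they contribute at most $q/(4k)\le\delta q$.

Let $t$ be an integer with $0\le t<1/\delta$. Since $1/\delta\le\delta k$, every large $S$ satisfies

$$|S|-t\ge(1/2-2\delta)k\ge0.46k,\qquad k^{-1/(|S|-t)}\ge1-\frac{\log k}{0.46k}\ge1-\delta.\tag{7}$$

*Step 2: splitting along one more factor.* For $T\subset[k]$ and a level combination $u$ of $T$, put

$$\Phi_u=\{\psi\,1\{i_T=u\}:\psi\in\Phi\},\qquad \kappa(T)=\sum_u\dim\Phi_u .$$

The spaces $\Phi_u$ have disjoint supports in $\mathcal I_0$, so $0\le\kappa(T)\le q$.

Fix $T$ of size $t<1/\delta$, and fix $u$. For $j\notin T$ define

$$\Psi_j=\bigoplus_v\Phi_{(u,v)},\qquad \mathcal D_j=\{R\subset[k]\setminus T:\ R\cup T\cup\{j\}\in\mathcal C\},$$

where $v$ runs over the levels of factor $j$. Then $\Phi_u\subset\Psi_j$. Restricting a linear map to a subspace lowers its rank by at most the codimension. Hence (6) gives

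$$\dim\Psi_j-\dim\Phi_u\ \ge\ \sum_{R\in\mathcal D_j}\big[\dim Y(\Psi_j,\mathcal D_j,R)-\dim Y(\Phi_u,\mathcal D_j,R)\big].\tag{8}$$

Every summand in (8) is nonnegative.

Suppose that $T\subset S\in\mathcal C$. For $j\in S\setminus T$, write $R_j=S\setminus(T\cup\{j\})$, which belongs to $\mathcal D_j$. We claim that

$$Y(\Psi_j,\mathcal D_j,R_j)\supset(Y_S|u)^j\tag{9}$$

and that

$$\sum_{j\in S\setminus T}\dim Y(\Phi_u,\mathcal D_j,R_j)\le k/4.\tag{10}$$

To prove (9), take $\psi\in\Phi$ whose margins vanish on all members of $\mathcal C$ that precede $S$. Let $\psi'=\psi\,1\{i_T=u,\ i_j=v\}$, a member of $\Psi_j$. Suppose that $R'\in\mathcal D_j$ precedes $R_j$. Then $S'=R'\cup T\cup\{j\}$ lies in $\mathcal C$ and, by (5), precedes $S$. Hence $\psi_{S'}=0$. Because $S'$ contains $T\cup\{j\}$, it follows that $\psi'_{S'}=0$, and so $\psi'_{R'}=0$. Thus $\psi'_{R_j}\in Y(\Psi_j,\mathcal D_j,R_j)$. This margin is the $(u,v)$-slice of $\psi_S$, and such slices span $(Y_S|u)^j$.

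To prove (10), let $\mathcal P$ be the family of all subsets of $S\setminus T$. It is contained in $\mathcal D_j$ for each $j\in S\setminus T$. Replacing $\mathcal D_j$ by $\mathcal P$ can only increase the summands in (10). The sets $R_j$ are distinct, so by (6) the sum is at most

$$\mathrm{rk}(\Phi_u,\mathcal P)=\mathrm{rk}(\Phi_u,\{S\setminus T\})\le\mathrm{rk}(\Phi,\{S\})\le k/4 .$$

The middle inequality holds because the $(S\setminus T)$-margins of $\Phi_u$ are the $u$-slices of the $S$-margins of $\Phi$.

Now sum (8) over $j\notin T$. Keep only the summands with $R=S\setminus(T\cup\{j\})$, where $S$ is large, $S\supset T\cup\{j\}$ and $Y_S|u\ne0$. For fixed $j$, distinct sets $S$ give distinct sets $R$. By (9), (10), Lemma 1(a) and (7), the total contribution of one such $S$ is at least

$$\sum_{j\in S\setminus T}\dim(Y_S|u)^j-\frac k4\ \ge\ 0.45k\dim(Y_S|u)-\frac k4\ \ge\ \frac k5\dim(Y_S|u).$$

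Summing over $u$ and averaging over the $k-t$ choices of $j$ yields

$$\operatorname*{ave}_{j\notin T}\kappa(T\cup\{j\})-\kappa(T)\ \ge\ \frac15\sum_{\substack{S\text{ large}\\ S\supset T}}\ \sum_u\dim(Y_S|u).\tag{11}$$

*Step 3: averaging over $T$.* Let $\kappa_t$ be the mean of $\kappa(T)$ when $T$ is a uniformly distributed $t$-subset of $[k]$. By (7), a given large $S$ contains $T$ with probability at least

$$\{(|S|-t)/k\}^t\ge(1/2-2\delta)^t .$$

Given that event, Lemma 1(b) and (7) show that the inner sum in (11) has expectation at least $(2-\delta)^td_S$. Since $(1/2-2\delta)(2-\delta)\ge1-5\delta$,

$$\kappa_{t+1}-\kappa_t\ \ge\ \frac15(1-5\delta)^t\sum_{S\text{ large}}d_S .$$

Sum this over $0\le t<1/\delta$. The left side telescopes to at most $q$. The powers of $1-5\delta$ add up to at least $(1-e^{-5})/(5\delta)\ge1/(6\delta)$. So the large terms contribute at most $30\delta q$, and $\sum_{S\in\mathcal C}d_S\le31\delta q$. ∎

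### 2.2 Brackets for the candidate submodels

**Theorem 2** *For any layout, there is a list of at most $\exp(6\delta^2q)$ pairs $(\mathcal A^-,\mathcal A^+)$ of hierarchical families with the following properties.*

*(a) Each pair satisfies $r(\mathcal A^+)-r(\mathcal A^-)\le50\delta q$.*

*(b) Each $\mathcal A\in\mathcal H$ satisfies $\mathcal A^-\subset\mathcal A\subset\mathcal A^+$ for some pair in the list.*

Thus every candidate projection lies between two listed projections whose ranks differ by at most $50\delta q$. The list depends only on $\mathcal I_0$, not on the replication.

*Proof.* Given $\mathcal A\in\mathcal H$, start with $\mathcal A^-=\{\emptyset\}$. While some $S\in\mathcal A$ would raise $r(\mathcal A^-)$ by more than $k/4$, select such a term and add it, with all its subsets, to $\mathcal A^-$. The process stops after at most $4q/k$ selections.

Let $\mathcal A^+$ be the family $\mathcal C$ of Theorem 1 for $U=V(\mathcal A^-)$. The stopping rule gives $\mathcal A^-\subset\mathcal A\subset\mathcal A^+$, and Theorem 1 gives (a).

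The pair is determined by the set of selected terms. By (3), the number of such sets is at most

$$\sum_{l\le4q/k}\binom{2^k}{l}\le e^{4\lambda q/k}(1+e^{-\lambda})^{2^k}\le\exp(4\delta^2q+q/k)\le\exp(6\delta^2q).\qquad∎$$

## 3 Adaptive low risk hierarchical fits

An estimator $\tilde\eta$ incurs loss $q^{-1}|\tilde\eta-\eta|^2$. Write $L(\mathcal A)$ for the loss of $\hat\eta(\mathcal A)$. Under (1), its risk is

$$R(\mathcal A)=q^{-1}\big[\sigma^2r(\mathcal A)+|\eta-M(\mathcal A)\eta|^2\big].$$

Given a variance estimator $\hat\sigma^2$, its estimated risk is

$$\hat R(\mathcal A)=q^{-1}\big[|\hat\eta-\hat\eta(\mathcal A)|^2+(2r(\mathcal A)-q)\hat\sigma^2\big].$$

For a nonempty class $\mathcal Q\subset\mathcal H$, let $\hat{\mathcal A}$ minimize $\hat R$ over $\mathcal Q$, with ties broken by a fixed rule. The *adaptive estimator* is $\hat\eta(\hat{\mathcal A})$. Its benchmark is $R^*_{\mathcal Q}=\min_{\mathcal A\in\mathcal Q}R(\mathcal A)$.

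**Theorem 3** *Assume model (1), on any layout with $k\ge2$ nominal factors. Let $W$ be the loss, the risk or the estimated risk of the adaptive estimator.*

*(a) If $\mathcal Q=\mathcal H$, then for every $\eta$,*

$$\mathrm E|W-R^*_{\mathcal H}|\le K\big[\sigma^2\delta+\mathrm E|\hat\sigma^2-\sigma^2|\big].\tag{12}$$

*(b) If $\mathcal Q$ is any nonempty subclass of $\mathcal H$ and $|\eta|^2\le qa\sigma^2$, then*

$$\mathrm E|W-R^*_{\mathcal Q}|\le K\big[\sigma^2\{\delta+(a\delta)^{1/2}\}+\mathrm E|\hat\sigma^2-\sigma^2|\big].\tag{13}$$

Suppose that $k\to\infty$, that $q\ge2^{k-o(k)}$, and that $\mathrm E|\hat\sigma^2-\sigma^2|\to0$ uniformly on each ball $|\eta|^2\le qa\sigma^2$. Then (13) gives both conclusions of Beran's (2004) Theorem 3 for every class of hierarchical ANOVA fits, with no condition on its cardinality. For the full class, (12) needs no bound on the means.

Little replication is required. If $n-q\ge k$, the within-cell mean square satisfies $\mathrm E|\hat\sigma^2-\sigma^2|\le\sigma^2(2/k)^{1/2}\le2\sigma^2\delta$. It therefore leaves the rate unchanged.

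*Proof.* Rescale so that $\sigma=1$. The vector $\varepsilon=M(y-\eta)$ is standard normal on the $q$-dimensional range of $C$. Put $w=50\delta q$ and $b(\mathcal A)=\eta-M(\mathcal A)\eta$. Let $N$ be the number of pairs in Theorem 2. By (3), $\log(2N)\le7\delta^2q$. Define

$$\Delta=\max_{\mathcal A\in\mathcal H}\big|\,|M(\mathcal A)\varepsilon|^2-r(\mathcal A)\big|,\qquad G=\max\frac{|\langle b(\mathcal A^+),\varepsilon\rangle|}{|b(\mathcal A^+)|},$$

where the second maximum is over the listed pairs and $0/0=0$. Since $G$ is a maximum of at most $N$ absolute standard normal variables, $\mathrm EG^2\le K\delta^2q$.

If $\mathcal A^-\subset\mathcal A\subset\mathcal A^+$, then both $|M(\mathcal A)\varepsilon|^2$ and $r(\mathcal A)$ lie between their values at $\mathcal A^-$ and $\mathcal A^+$. So $\Delta$ exceeds the corresponding maximum over the listed families by at most $w$. Laurent and Massart (2000, Lemma 1) give

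$$P\big(|\chi^2_r-r|\ge2\sqrt{rz}+2z\big)\le2e^{-z},\qquad z>0.$$

A union bound over the at most $2N$ listed families yields

$$\mathrm E\Delta\le w+K\{(q\log 2N)^{1/2}+\log2N\}\le K\delta q.\tag{14}$$

Expanding the squares, and recalling that $M$ is itself a candidate projection, we have for every $\mathcal A\in\mathcal H$

$$q|L(\mathcal A)-R(\mathcal A)|\le\Delta,\qquad q|\hat R(\mathcal A)-R(\mathcal A)|\le2|\langle b(\mathcal A),\varepsilon\rangle|+2\Delta+q|\hat\sigma^2-1|.\tag{15}$$

To bound the inner product, choose a listed pair that brackets $\mathcal A$. Write

$$b(\mathcal A)=b(\mathcal A^+)+g,\qquad g=\{M(\mathcal A^+)-M(\mathcal A)\}\eta .$$

The two summands are orthogonal, and $g$ lies in the range of the projection $M(\mathcal A^+)-M(\mathcal A^-)$. That projection maps $\varepsilon$ to a vector of length at most $\Gamma=(w+2\Delta)^{1/2}$. Hence

$$|\langle b(\mathcal A),\varepsilon\rangle|\le G|b(\mathcal A^+)|+\Gamma|g|.\tag{16}$$

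For (b), both norms on the right of (16) are at most $(qa)^{1/2}$, and $\mathrm E(G+\Gamma)\le K(\delta q)^{1/2}$. So the expected maxima over $\mathcal H$ of $|L-R|$ and $|\hat R-R|$ are bounded by the right side of (13). Since

$$R(\hat{\mathcal A})-R^*_{\mathcal Q}\le2\max_{\mathcal H}|\hat R-R|,$$

inequality (13) follows for the loss and the estimated risk. Jensen's inequality then gives it for the risk.

For (a), let $x(\mathcal A)=q\{R(\mathcal A)-R^*_{\mathcal H}\}\ge0$. The saturated fit is a candidate, so $R^*_{\mathcal H}\le1$. The family $\mathcal A^+$ is a candidate too, so $R(\mathcal A^+)\ge R^*_{\mathcal H}$. Therefore

$$|b(\mathcal A^+)|^2\le qR(\mathcal A)\le x(\mathcal A)+q,$$

$$|g|^2=qR(\mathcal A)-qR(\mathcal A^+)+r(\mathcal A^+)-r(\mathcal A)\le x(\mathcal A)+w.$$

Insert these bounds into (15) and (16), and use $2\alpha\beta\le4\alpha^2+\beta^2/4$. For all $\mathcal A\in\mathcal H$,

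$$q|\hat R(\mathcal A)-R(\mathcal A)|\le\tfrac12x(\mathcal A)+Z,\tag{17}$$

where

$$Z=2Gq^{1/2}+4G^2+4\Gamma^2+w/4+2\Delta+q|\hat\sigma^2-1|.$$

By (14) and the bound on $\mathrm EG^2$, we have $\mathrm EZ\le K\delta q+q\,\mathrm E|\hat\sigma^2-1|$.

Apply (17) to $\hat{\mathcal A}$ and to a minimizer of $R$. Because $\hat{\mathcal A}$ minimizes $\hat R$, we obtain $x(\hat{\mathcal A})\le4Z$. Then (15) and (17) give

$$q|L(\hat{\mathcal A})-R^*_{\mathcal H}|\le5Z,\qquad q|\hat R(\hat{\mathcal A})-R^*_{\mathcal H}|\le7Z .$$

Taking expectations proves (12) for the loss and the estimated risk, and hence for the risk. ∎

## 4 Example: regular two-level fractions

A *regular fraction* of the $2^k$ factorial is a linear subspace $\mathcal I_0$ of $\mathbb F_2^k$. We take one observation per cell. The *regret* of an estimator at $\eta$ is its risk minus $R^*_{\mathcal H}$.

**Theorem 4** *Let $q$ be a power of two with $8\le q\le2^k$, and put $\delta_0=\{k^{-1}\log(e2^k/q)\}^{1/2}$. There is a regular fraction with $q$ cells on which, under model (1), every estimator has maximum regret at least $\sigma^2\delta_0/520$. This holds even if $\sigma^2$ is known.*

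The proof finds of order $\delta_0q$ unaliased interactions that can enter a hierarchical submodel independently of one another. No estimator can decide about each of them as well as the benchmark does.

*Proof.* Take $\sigma=1$, and note that $\delta_0\le1$. Let $F_h=\sum_{l\le h}\binom kl$, and let $h$ be the least integer with $F_h\ge q/4$. Then $h\ge1$. We first show that

$$\binom kh\ge\delta_0q/13.\tag{18}$$

If $F_h\ge q/3$, then $\binom kh=F_h-F_{h-1}>q/12$, which gives (18). Otherwise $h<h_0=\lfloor k/2\rfloor$, because $F_{h_0}\ge2^{k-1}$. Hoeffding's inequality gives $q/4\le2^k\exp\{-2(h_0-h)^2/k\}$.

The sequence $\log F_l$, $0\le l\le k$, is concave. Indeed, each ratio $\binom k{l-l'}/\binom kl$ with $l'\ge1$ is nondecreasing in $l$, and hence so is $F_{l-1}/\binom kl$. It follows that

$$\log\frac{F_h}{F_{h-1}}\ \ge\ \frac{\log(F_{h_0}/F_h)}{h_0-h}\ \ge\ \frac{\log(1.5\cdot2^k/q)}{\{(k/2)\log(4\cdot2^k/q)\}^{1/2}}\ \ge\ 0.4\,\delta_0 .$$

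Thus $\binom kh\ge(q/4)(1-e^{-0.4\delta_0})\ge\delta_0q/13$.

Let $\mathcal A_0$ consist of the terms of size less than $h$. Let $\mathcal E_0$ be a family of $\min\{\binom kh,q/4\}$ terms of size $h$. Choose $\mathcal I_0$ uniformly among the subspaces with $q$ elements.

The space $V_S$ is spanned by the characters $\chi_R(i)=(-1)^{\sum_{j\in R}i_j}$ with $R\subset S$. On $\mathcal I_0$, two characters are either orthogonal or equal. They are equal, or *aliased*, when the indicator vector of the symmetric difference of their terms annihilates $\mathcal I_0$. For two distinct terms this has probability $(2^k/q-1)/(2^k-1)\le1/q$.

The family $\mathcal A_0\cup\mathcal E_0$ has fewer than $q/2$ members. So each member of $\mathcal E_0$ is aliased with no other member of this family with probability at least $1/2$. Fix a fraction for which the set $\mathcal E$ of such unaliased members of $\mathcal E_0$ has size

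$$\nu\ge|\mathcal E_0|/2\ge\delta_0q/26 .$$

The vectors $q^{-1/2}\chi_S$, $S\in\mathcal E$, are orthonormal and are orthogonal to $V(\mathcal A_0)$. Give $\eta$ the prior distribution

$$\eta=\eta_0+\sum_{S\in\mathcal E}\theta_S\,q^{-1/2}\chi_S,\qquad \eta_0\sim N(0,\tau^2M(\mathcal A_0)),\qquad\theta_S\sim N(0,25),$$

with all components independent and $\tau^2=100q/\nu$. The Bayes risk, multiplied by $q$, equals

$$r(\mathcal A_0)\frac{\tau^2}{1+\tau^2}+\frac{25}{26}\nu .$$

On the other hand, the family $\mathcal A_0\cup\{S\in\mathcal E:\theta_S^2>1\}$ is hierarchical. Hence

$$qR^*_{\mathcal H}\le r(\mathcal A_0)+\sum_{S\in\mathcal E}\min(\theta_S^2,1).$$

Bounding the normal density from below on $[-1,1]$ gives

$$1-\mathrm E\min(\theta_S^2,1)\ge\frac43\cdot\frac{e^{-1/50}}{5\sqrt{2\pi}}>0.1 .$$

The prior mean of the regret of any estimator is therefore at least

$$q^{-1}\{(25/26-0.9)\nu-q/\tau^2\}\ \ge\ \frac{\nu}{20q}\ \ge\ \frac{\delta_0}{520}.\qquad∎$$

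To combine the two bounds, suppose that $\sigma^2$ is known. Let $\rho(k,q)$ be the supremum of $\sigma^{-2}$ times the minimax regret, taken over all layouts with $k$ nominal factors and at least $q$ observed cells.

**Corollary 1** *For $k\ge3$ and $1\le q\le2^k/\sqrt k$,*

$$K^{-1}\Big\{\frac{\log(k2^k/q)}k\Big\}^{1/2}\le\rho(k,q)\le K\Big\{\frac{\log(k2^k/q)}k\Big\}^{1/2}.$$

*The adaptive estimator over $\mathcal H$ attains the upper bound. For any sequence $q_k$, as $k\to\infty$,*

$$\rho(k,q_k)\to0\quad\text{if and only if}\quad\liminf k^{-1}\log_2q_k\ge1 .$$

*Proof.* The quantity $\delta$ is nonincreasing in $q$. So (12) gives $\rho(k,q)\le K\delta$ for every $q$.

For the lower bound, let $q'$ be the least power of two that is at least $\max(q,8)$. Then $q'\le\min(2^k,8q)$. Put $\ell=\log(2^k/q)$, so that $\ell\ge\frac12\log k$ and $\lambda\le3\ell$. We have

$$\log(e2^k/q')\ge\max(1,\ell-2)\ge\ell/3\ge\lambda/9 .$$

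Theorem 4, applied with $q'$, gives the lower bound.

If the lower limit in the last assertion is at least one, then $\delta\to0$. Otherwise $q_k\le2^{(1-\epsilon)k}$ along a subsequence, for some $\epsilon>0$. Along that subsequence the lower bound eventually applies and stays away from zero. ∎

The failure below the threshold does not depend on unbounded means. Suppose that $\delta_0\ge\epsilon$ in Theorem 4, and take $\hat\sigma^2=\sigma^2=1$. The prior used there satisfies $\mathrm E|\eta|^2\le q(2600/\epsilon+25)$, and by (12) the regret of the adaptive estimator never exceeds $K$. By Markov's inequality, its maximum regret on the ball $|\eta|^2\le qa$ is at least $\epsilon/1040$, for some $a$ that depends only on $\epsilon$.

The example also shows why brackets are needed. The fraction in Theorem 4 has at least $2^\nu$ distinct candidate fits. A bound of the form $\{q^{-1}\log(\text{number of fits})\}^{1/2}$ is thus at least of order $\delta_0^{1/2}$, even if aliased submodels are counted only once.

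The results have limits. The constants are too large for numerical use, and the cost of searching $\mathcal H$ is not addressed. No sharpness is claimed for $q>2^k/\sqrt k$. Finally, Step 2 of the proof of Theorem 1 uses the fact that a submodel containing a factor contains the indicator of each of its levels. It therefore does not cover the truncated bases that Beran (2004) uses for ordinal factors.

## References

[1] Abramovich, F. and Grinshtein, V. (2013). *Model selection in regression under structural constraints*. Electronic Journal of Statistics **7**, 480–498.

[2] Balogh, J., Treglown, A. and Wagner, A. Z. (2016). *Applications of graph containers in the Boolean lattice*. Random Structures and Algorithms **49**, 845–872.

[3] Bellec, P. C. (2018). *Optimal bounds for aggregation of affine estimators*. Annals of Statistics **46**, 30–59.

[4] Bellec, P. C. and Zhang, C.-H. (2021). *Second-order Stein: SURE for SURE and other applications in high-dimensional inference*. Annals of Statistics **49**, 1864–1903.

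[5] Beran, R. (2004). *Low risk fits to discrete incomplete multi-way layouts*. COMPSTAT 2004, Proceedings in Computational Statistics.

[6] Beran, R. and Dümbgen, L. (1998). *Modulation of estimators and confidence sets*. Annals of Statistics **26**, 1826–1856.

[7] Birgé, L. and Massart, P. (2007). *Minimal penalties for Gaussian model selection*. Probability Theory and Related Fields **138**, 33–73.

[8] Cohen, A., Migliorati, G. and Nobile, F. (2017). *Discrete least-squares approximations over optimized downward closed polynomial spaces in arbitrary dimension*. Constructive Approximation **45**, 497–519.

[9] Duffus, D., Howard, D. and Leader, I. (2019). *The width of downsets*. European Journal of Combinatorics **79**, 46–59.

[10] Kane, D. M. (2014). *The average sensitivity of an intersection of half spaces*. Proceedings of the 46th ACM Symposium on Theory of Computing; arXiv:1309.2987.

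[11] Kleitman, D. (1969). *On Dedekind's problem: the number of monotone Boolean functions*. Proceedings of the American Mathematical Society **21**, 677–682.

[12] Kleitman, D. J. and Winston, K. J. (1982). *On the number of graphs without 4-cycles*. Discrete Mathematics **41**, 167–172.

[13] Kneip, A. (1994). *Ordered linear smoothers*. Annals of Statistics **22**, 835–866.

[14] Laurent, B. and Massart, P. (2000). *Adaptive estimation of a quadratic functional by model selection*. Annals of Statistics **28**, 1302–1338.

[15] Loomis, L. H. and Whitney, H. (1949). *An inequality related to the isoperimetric inequality*. Bulletin of the American Mathematical Society **55**, 961–962.

[16] Lubell, D. (1966). *A short proof of Sperner's lemma*. Journal of Combinatorial Theory **1**, 299.

[17] Mallows, C. L. (1973). *Some comments on $C_p$*. Technometrics **15**, 661–675.
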